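# Belief propagation can only be trapped around a local minimum of the Bethe free energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Yedidia, Freeman and Weiss proved that the fixed points of belief propagation (BP) are the stationary points of the Bethe free energy. Later work showed that linearly stable fixed points are local minima. These results do not apply when BP keeps oscillating, and linearization is inconclusive at a degenerate fixed point.

We remove both convergence and linearization from the hypothesis. Suppose that each message is confined to a compact convex set, and that BP maps these sets into their interiors. We prove that the sets contain a fixed point that is a local minimum of the Bethe free energy. This holds for all positive factor graphs and junction graphs over finite alphabets.

It follows that asynchronously stable fixed points are strict minima, even when they are degenerate. For binary pairwise models we obtain an exact variational characterization of this stability. We also show that, on every model and from every initialization, randomly scheduled BP with delays, damping and arbitrarily weak noise keeps returning to the local minima.

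## 1 Introduction

Yedidia, Freeman and Weiss [14] explained what BP computes on a graph with loops: when it converges, it has found a stationary point of the Bethe free energy. They reported that the stable fixed points appeared to be minima. Heskes [4] and Watanabe and Fukumizu [12] established this by linearizing the algorithm. The sharper result [12] says that the Bethe Hessian is positive definite whenever the BP Jacobian has no eigenvalue in $[1,\infty)$.

However, BP does not descend the free energy, and a minimum can repel it [4]. On a difficult model the messages may enter some range of values and then move within it forever. A Jacobian at a single point cannot tell us what such a range has to do with the free energy.

We show that a range which BP cannot leave, under any schedule and in spite of small errors, contains a local minimum. The range may be large, it may contain a continuum of fixed points, and none of them needs to be stable.

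## 2 Every trap contains a local minimum of the Bethe free energy

We work on junction graphs [1], which cover ordinary and clustered BP together. The variables $x_i$ have finite alphabets of size at least two. Each node $v$ of a finite graph carries a set $S_v$ of variables and a potential $f_v(x_v)>0$. Each edge $e$ carries a nonempty set $S_e$ contained in the sets at both of its ends. For each variable, the nodes and edges that carry it form a tree. The model is $P(x)\propto\prod_v f_v(x_v)$.

Beliefs are distributions $b_v,b_e$ such that $b_v$ marginalizes to $b_e$ whenever $e$ meets $v$. Their Bethe free energy is

$$F_\beta(b)=\sum_v\sum_{x_v}b_v\ln\frac{b_v}{f_v}-\sum_{\text{edges}}\sum_{x_e}b_e\ln b_e .\tag{1}$$

A directed edge $e$, with reverse $\bar e$, carries a message $m_e$, which is a positive probability vector on the states of $S_e$. The message space $\mathcal M$ is a product of open simplices. Write $2N$ for its dimension. If $e$ leaves $v$, the BP update is

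$$T_e(m)\propto\sum_{x_v\setminus x_e}f_v(x_v)\prod_{d\to v,\ d\ne\bar e}m_d(x_d).\tag{2}$$

Messages determine $b_v=f_v\prod_{d\to v}m_d/Z_v$ and $b_e=m_em_{\bar e}/z_e$, where $Z_v$ and $z_e=\langle m_e,m_{\bar e}\rangle$ are normalizers.

A *box* is a nonempty product $C=\prod_e C_e\subset\mathcal M$ of compact convex sets. It is a *trap* if
$$T(C)\subset\operatorname{int}C .$$
BP stays in a trap under any update order, damping or delays, and under small enough errors.

The right side of (2) is linear in each input. Hence, for any sets $U_d$,

$$T_e\Big(\prod_d\operatorname{conv}U_d\Big)\subset\operatorname{conv}T_e\Big(\prod_dU_d\Big).\tag{3}$$

So if $T$ maps a product of arbitrary nonempty compact sets into its interior, their convex hulls form a trap.

**Claim 1:** *Every trap contains a BP fixed point whose beliefs are a local minimum of $F_\beta$.*

The minimum is with respect to all nearby consistent beliefs. The trap imposes no constraint on the competitors.

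**Proof:** We express $F_\beta$ through a saddle function of the messages, and find a saddle of the right type by a minimax argument inside the trap.

*Step 1: the saddle function.* Put
$$L(m)=\sum_v\ln Z_v-\sum_{\text{edges}}\ln z_e .$$
We extend every function on $\mathcal M$ to unnormalized messages so that it is unchanged by rescaling any $m_e$. The formula for $L$ already has this property, and

$$\frac{\partial L}{\partial m_{\bar e}}=\frac{T_e}{\langle T_e,m_{\bar e}\rangle}-\frac{m_e}{z_e}.\tag{4}$$

Thus the critical points of $L$ are the fixed points of $T$.

Orient each edge and write $m_e\propto\exp(s_e)$ and $m_{\bar e}\propto p_e\exp(-s_e)$. Here $p_e$ is a positive probability vector, and the entries of $s_e$ sum to zero. This gives global coordinates $(p,s)$ on $\mathcal M$, with $s\in\mathbb R^N$.

The second derivative of $L$ in an $s$-direction $\sigma$ is

$$\sum_v\operatorname{Var}_{b_v}\Big(\sum_{e\text{ at }v}\pm\,\sigma_e(x_e)\Big),\tag{5}$$

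with opposite signs at the two ends of each edge. This form is positive definite. To see this, choose for each variable a basis of functions containing the constant $1$, and expand each $\sigma_e$ in products of basis functions. If (5) vanishes, the coefficients of any one nonconstant product form a flow with zero divergence. The flow is supported on the tree of any variable occurring in that product, so it is zero. Each $\sigma_e$ is therefore constant, and hence zero.

By the implicit function theorem, the set $O$ of those $p$ for which $L(p,\cdot)$ has a minimizer is open, and the minimizer is smooth on $O$. Over $O$, translate $s$ so that the minimizer is $s=0$, and set
$$G(p)=L(p,0).$$
Then $L$ strictly increases along rays in $s$. Its critical points are the points $(p,0)$ with $p$ critical for $G$.

Let $b$ be consistent beliefs with edge beliefs $p=(b_e)\in O$, and let $m=(p,0)$. Gibbs' inequality gives
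$$\ln Z_v\ge-\sum_{x_v} b_v\ln\frac{b_v}{f_v}+\sum_{d\to v}\langle b_d,\ln m_d\rangle .$$
Summing over $v$, we obtain

$$-F_\beta(b)\le G(p),\tag{6}$$

with equality exactly when the $b_v$ are those determined by $m$. In particular, equality holds at a fixed point. It therefore suffices to find a point $(p,0)$ in the trap such that $p$ is a local maximum of $G$.

*Step 2: a smooth wall.* We construct a smooth function $\rho$ for which $B=\{\rho\le1\}$ is a compact subset of the trap. Write $\nu_e=\partial\rho/\partial m_e$, so that $\langle\nu_e,m_e\rangle=0$, and put $\omega_e=z_e/\langle T_e,m_{\bar e}\rangle>0$. We require three properties.

- **(a)** $\rho$ has exactly one critical point in $B$, and that point is interior and nondegenerate.
- **(b)** On $\partial B$, we have $\sum_e\omega_e\langle\nu_e,T_e-m_e\rangle<0$.
- **(c)** On $\partial B$, we have $D^2\rho(\xi,\xi)>0$ whenever $\xi\ne0$ and $\langle\xi_e,m_{\bar e}\rangle=0$ for all $e$. Here $D^2$ is the Hessian in unnormalized messages.

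The compact convex set $\operatorname{conv}T_e(C)$ lies in $\operatorname{int}C_e$. A large ball separates it from any given point of the closed simplex outside $\operatorname{int}C_e$. By compactness, there are finitely many functions $r_{ej}(m_e)=|m_e-c_{ej}|^2-R_{ej}^2$ and a $\delta>0$ such that every $r_{ej}\le-2\delta$ on $T_e(C)$, and such that $\max_j r_{ej}(m_e)\le0$ forces $m_e\in\operatorname{int}C_e$. Let $J$ be the total number of these functions, and set
$$\rho(m)=\sum_{e,j}\exp\big(\Lambda r_{ej}(m_e)\big).$$
Then $B$ is a compact convex subset of $C$. For large $\Lambda$ we have $\rho<1$ on $T(C)$. The Hessian of $\rho$ on $\mathcal M$ is positive definite, so (a) holds.

Choose $A$ bounding $\omega_e$, $1/\omega_e$ and $|r_{ej}|$ on $C$. By convexity, the derivative of $r_{ej}$ along $T_e-m_e$ is at most $-2\delta-r_{ej}(m_e)$. Separate the terms with $r_{ej}(m_e)\ge-\delta$ from the others. On $\partial B$, the sum in (b) is then at most
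$$\Lambda\Big[-\frac{\delta}{A}\big(1-Je^{-\Lambda\delta}\big)+JA^2e^{-\Lambda\delta}\Big],$$
which is negative for large $\Lambda$.

For (c), let $a$ be the sum of the entries of $\xi_e$, and let $u=\xi_e-am_e$. After normalization, the curve $m_e+t\xi_e$ has initial velocity $u$ and acceleration $-2au$. Along it, each $r=r_{ej}$ satisfies
$$(e^{\Lambda r})''=\Lambda e^{\Lambda r}\big(\Lambda r'^2-2ar'+2|u|^2\big)\ge\Lambda e^{\Lambda r}\big(2|u|^2-a^2/\Lambda\big).$$
The condition on $\xi_e$ gives $a=-\langle u,m_{\bar e}\rangle/z_e$. Thus $|a|\le|u|/z_e$, and $u\neq0$ if $\xi_e\ne0$. Property (c) follows once $\Lambda\ge z_e^{-2}$ on $C$ for all $e$.

The rest of the proof uses only the compactness of $B$ and (a)–(c).

*Step 3: an ascending flow.* Define a vector field on unnormalized messages by
$$W_e=z_e\,\nu_{\bar e}.$$
It commutes with rescaling, so it defines a field on $\mathcal M$. Since $\langle W_e,m_{\bar e}\rangle=0$ for every $e$, we have $Wz_e=0$. Put
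$$Q=W\rho=\sum_e z_e\langle\nu_e,\nu_{\bar e}\rangle .$$
By (a), $W\ne0$ on $\partial B$. Using (4), (b) and (c), we get

$$WL=\sum_e\omega_e\langle\nu_e,T_e\rangle<0,\qquad WQ=2D^2\rho(W,W)>0\qquad\text{on }\partial B.\tag{7}$$

Take a smooth cutoff $\chi$ that equals $1$ near $\partial B$ and is supported in $\{WL<0\}$. Set $V=-\chi W+(1-\chi)\nabla L$. Then $VL>0$ except at critical points of $L$, where $V=0$.

On $\partial B$ we have $V\rho=-Q$ and $V^2\rho>0$. So the flow of $V$ leaves $B$ immediately at every point of the closed set
$$B^-=\{m\in\partial B:Q(m)\le0\},$$
and it enters $B$ transversally at every other boundary point. In particular, no orbit touches the boundary from inside and stays in $B$. The exit time is therefore a continuous function $B\to[0,\infty]$.

Stopping each orbit at its exit time gives a continuous deformation $\Phi_t:B\to B$. It fixes $B^-$ and never decreases $L$.

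*Step 4: a surface that cannot be pushed out.* Split the gradient of $\rho$ on $\mathcal M$ into $g^+,g^-\in\mathbb R^N$, according to the two orientations of the edges. The component $g_e$ determines $\nu_e=g_e-\langle g_e,m_e\rangle\mathbf 1$ through a linear isomorphism onto $m_e^\perp$. The pairing between $m_e^\perp$ and $m_{\bar e}^\perp$ is nondegenerate because $z_e\ne0$. Hence $Q=\langle g^+,Hg^-\rangle$ for a smooth invertible matrix $H(m)$. Put
$$\Psi_1=g^++Hg^-,\qquad \Psi_2=g^+-Hg^-,\qquad\text{so that}\qquad 4Q=|\Psi_1|^2-|\Psi_2|^2 .$$
By (a), the map $(\Psi_1,\Psi_2)$ has exactly one zero in $B$, and this zero is interior and nondegenerate. In particular, $\Psi_2\ne0$ on $B^-$.

By Sard's theorem, choose a small vector $\eta$ that is a regular value of both $\Psi_1$ and $\Psi_1|_{\partial B}$. Then $Y=B\cap\Psi_1^{-1}(\eta)$ is a compact $N$-dimensional manifold with $\partial Y\subset B^-$. The map $\Psi_2|_Y$ has exactly one zero, which is regular.

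Let $\Gamma$ be the set of continuous maps $\gamma:(Y,\partial Y)\to(B,B^-)$ that are homotopic to the inclusion through such maps. For every $\gamma\in\Gamma$, the map $\Psi_2\circ\gamma$ has degree $1$ modulo $2$ at the origin, and so has a zero. Thus $\gamma(Y)\not\subset B^-$, and the numbers
$$h(\gamma)=\inf\{L(m):m\in\gamma(Y)\setminus B^-\},\qquad c=\sup_{\gamma\in\Gamma}h(\gamma)$$
are finite.

Let $K$ be the set of critical points of $L$ in $B$ with value $c$. By (7), it is a compact subset of $\operatorname{int}B$. We show that for every open $U\supset K$ there are $\varepsilon>0$ and $\gamma\in\Gamma$ with

$$\gamma(Y)\subset B^-\cup U\cup\{L\ge c+\varepsilon\}.\tag{8}$$

Choose an open $U'\supset K$ with compact closure in $U$. There are $\varepsilon_0,a>0$ such that $VL\ge a$ on $(B\setminus U')\cap\{|L-c|\le\varepsilon_0\}$. There is also a $\tau>0$ such that an orbit in $B$ needs time at least $\tau$ to travel from $\overline{U'}$ to the complement of $U$.

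Take $\varepsilon<\min(\varepsilon_0,a\tau/2)$, choose $\gamma_0\in\Gamma$ with $h(\gamma_0)>c-\varepsilon$, and put $\gamma=\Phi_\tau\circ\gamma_0$. An orbit whose endpoint violates (8) is never stopped, and it stays in $\{|L-c|<\varepsilon\}$. It also avoids $U'$, since otherwise it could not have left $U$ in time. It therefore gains at least $a\tau>2\varepsilon$, which is impossible. This proves (8).

If $K$ were empty, (8) with $U=\emptyset$ would contradict the definition of $c$. So $K$ is nonempty.

*Step 5: the level $c$ contains a local maximum of $G$.* Write $K=K_0\times\{0\}$, and suppose that no point of $K_0$ is a local maximum of $G$. Then $K_0$ lies in the closure of $\{G>c\}$. We will construct a member of $\Gamma$ with $h>c$.

Choose $r>0$ such that
$$D=\{(p,s):\operatorname{dist}(p,K_0)\le r,\ |s|\le r\}$$
lies over $O$ and in $\operatorname{int}B$. Let $\kappa>0$ be the minimum of $L(p,s)-G(p)$ on $D\cap\{|s|=r\}$. Choose $0<\delta<r/3$ such that $G>c-\kappa$ within distance $3\delta$ of $K_0$. Apply (8) to
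$$U=\{\operatorname{dist}(p,K_0)<\delta,\ |s|<\delta\}.$$

The open set $Y_1=\gamma^{-1}(U)$ misses $\partial Y$. By (8), it contains the compact set $Y_0=\gamma^{-1}(\overline U\cap\{L\le c+\varepsilon/2\})$. Write $\gamma(y)=(p(y),s(y))$ on $Y_1$. We make three changes, each with compact support in $Y_1$.

First, smooth $s$ near $Y_0$ and subtract a small regular value there. Since $\dim Y=N$, the zeros of $s$ near $Y_0$ are now isolated. Let $y_1,\dots,y_k$ be those in $Y_0$. We make this change so small that $\gamma(Y_1)\subset U$ still holds and $L\circ\gamma>c+\varepsilon/4$ on $Y_1\setminus Y_0$.

Second, choose points $p_j$ with $G(p_j)>c$ and $|p_j-p(y_j)|<2\delta$. Choose disjoint closed discs in $Y_1$ around the $y_j$ that contain no other zeros of $s$. On the $j$th disc, add to $p$ the vector $p_j-p(y_j)$ times a bump function with values in $[0,1]$ that equals $1$ at $y_j$. Let $Y_2$ be the union of $Y_0$ and the discs. Now $s$ does not vanish on the compact set
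$$Y_3=\{y\in Y_2:G(p(y))\le c\}.$$

Third, take a cutoff $\lambda$ that equals $1$ on $Y_3$ and has compact support in $Y_1\cap\{s\ne0\}$. Replace $s$ by $(1-\lambda)s+\lambda rs/|s|$. This moves $s$ outward along its ray, so it does not decrease $L$.

All three changes are straight-line homotopies inside $D$, so the new map belongs to $\Gamma$. It satisfies the following bounds:

- On $Y_3$, we have $L\ge G+\kappa>c$.
- On $Y_2\setminus Y_3$, we have $L\ge G>c$.
- Outside $Y_2$, either the image lies in $B^-$ or $L>c+\varepsilon/4$.

Since $Y_2$ is compact, the new map has $h>c$, a contradiction. So some point of $K_0$ is a local maximum of $G$, and (6) completes the proof. □

(The word "interior" cannot be dropped from the definition of a trap. Every fixed point, including every saddle, forms a one-point box that BP preserves.)

### 2.1 Special case: factor graphs and codes

A factor graph is a junction graph in which each variable node and each edge carries one variable. Equation (1) is then the Bethe free energy of [14]. Pairwise models are the case in which each factor joins two variables.

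On a factor graph it is usual to track the messages in one direction only, using the composition of two updates.

**Corollary 1:** *On a positive factor graph, suppose that the composed BP update maps a box of variable-to-factor messages into its interior. Then the box contains a fixed point that is a local minimum of $F_\beta$. The same holds for factor-to-variable messages.*

**Proof:** For each message $e$ in the other direction, let $C_e$ be a small closed convex neighborhood of $\operatorname{conv}T_e(C)$. The different inputs of a message depend on disjoint sets of earlier messages. So (3) and continuity show that the enlarged box is a trap, and Claim 1 applies. □

The proof of Claim 1 used $f_v>0$ only to make the updates positive and (5) definite. Both facts remain true for parity checks on at least three bits, with positive channel evidence. Indeed, if a sum of single-bit functions is constant on the even-weight words of length at least three, then each summand is constant. Claim 1 therefore also covers traps of positive messages for such codes, with beliefs supported on the allowed words.

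### 2.2 Special case: stable fixed points

Call a fixed point $m^*$ *asynchronously stable* if it lies in arbitrarily small traps.

This holds whenever BP converges to $m^*$ uniformly over nearby boundary conditions on the computation tree, however slowly. Precisely, suppose that the sets $U^{k+1}=\prod_eT_e(U^k)$ shrink to $m^*$ for some box neighborhood $U^0$. The same is then true for every smaller box neighborhood $U$. Let $\mathcal T(U)$ be the box whose sides are the closed $\varepsilon$-neighborhoods of $\operatorname{conv}T_e(U)$. By (3) and continuity, $\mathcal T^k(U)\subset U$ for some $k\geq1$ and some $\varepsilon>0$. Since $\mathcal T$ maps each box to one containing its $T$-image in the interior, $\bigcap_{j=0}^{k-1}\mathcal T^j(U)$ is a trap inside $U$ that contains $m^*$.

**Corollary 2:** *Every asynchronously stable fixed point is a strict local minimum of $F_\beta$.*

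**Proof:** No fixed point lies on the boundary of a trap, so $\{m^*\}$ is a connected component of the set of fixed points. That set is semialgebraic and has finitely many components. Hence $m^*=(p^*,0)$ is isolated.

The proof of Claim 1, applied to a small trap, shows that $p^*$ is a local maximum of $G$. It is strict because it is an isolated critical point. Now use (6) and its equality case. □

The eigenvalue $1$ is allowed here. It occurs, for example, in the zero-field ferromagnet on a regular graph at the critical coupling, where linearization gives no verdict.

The same argument recovers the known result for linearly stable undamped parallel BP. Suppose that every eigenvalue of $DT(m^*)$ has real part less than $1$. Choose a positive definite quadratic Lyapunov function $q$ for $DT(m^*)-I$, and put $\rho=q(m-m^*)/\delta$. Since $\omega_e(m^*)=1$, properties (a)–(c) hold for small $\delta$, and $m^*$ is the only fixed point in $B$. Steps 3–5 then show that it is a local minimum.

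### 2.3 Special case: binary pairwise models

Let $P(x)\propto\exp(\sum_{ij}J_{ij}x_ix_j+\sum_ih_ix_i)$, with $x_i=\pm1$. In terms of cavity fields, BP is
$$n_{ij}\leftarrow h_i+\sum_{k\in N(i)\setminus j}\varphi_{ki}(n_{ki}),\qquad \varphi_{ki}(t)=\operatorname{artanh}(\tanh J_{ki}\tanh t).$$

A *cover* is a graph that maps onto the given graph, bijectively on the edges at each node, with couplings and fields copied along the map. Fixed points lift to covers. The *signed double cover* has nodes $(i,\sigma)$ with $\sigma=\pm1$. It joins $(i,\sigma)$ to $(j,\sigma)$ if $J_{ij}\ge0$, and to $(j,-\sigma)$ otherwise.

For these models Corollary 2 has an exact converse.

**Corollary 3:** *For a fixed point of a binary pairwise model, the following are equivalent.*

1. *It is asynchronously stable.*
2. *Its lift to every finite cover is a strict local minimum of the Bethe free energy.*
3. *Its lift to the signed double cover is a strict local minimum.*

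**Proof:** Traps lift to covers, so Corollary 2 shows that 1 implies 2. Clearly 2 implies 3.

Assume 3, and flip the spins on the sheet $\sigma=-1$. The cover now has couplings $|J_{ij}|$ and fields $\sigma h_i$. Until the last paragraph, indices refer to this model.

Minimize its Bethe free energy over the edge beliefs to get a function $\hat F(\mu)$ of the mean spins. This function is submodular, as in [13]. Indeed, the Hessian of each edge term is the inverse of a $2\times2$ covariance matrix with nonnegative entries, so the mixed derivatives are nonpositive.

Choose a small closed cube centered at $\mu^*$ on which $\mu^*$ is the unique minimizer of $\hat F$. For $\varepsilon>0$, let $\mu$ minimize $\hat F-\varepsilon\sum_i\mu_i$ on this cube. Then $\hat F(\mu)\le\hat F(\mu\vee\mu^*)$. Submodularity gives $\hat F(\mu\wedge\mu^*)\le\hat F(\mu^*)$, and hence $\mu\ge\mu^*$.

As $\varepsilon\to0$ we have $\mu\to\mu^*$, so $\mu$ is eventually an interior stationary point. By the theorem of [14], it comes from a BP fixed point $n^\varepsilon$ of the model with all fields raised by $\varepsilon$. The cavity fields are continuous functions of the edge beliefs, so $n^\varepsilon\to n^*$.

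Put $k_{ij}=n^\varepsilon_{ij}-n^*_{ij}$ and $\Delta_i=\operatorname{artanh}\mu_i-\operatorname{artanh}\mu_i^*\ge0$. By the mean value theorem, there are $\theta_{ij}\in[0,1)$ with
$$k_{ij}=\varepsilon+\sum_{l\in N(i)\setminus j}\theta_{li}k_{li},\qquad \Delta_i=k_{ij}+\theta_{ji}k_{ji}.$$
The second equation and its reverse give $(1-\theta_{ij}\theta_{ji})k_{ij}=\Delta_i-\theta_{ji}\Delta_j$. So $k_{ij}<0$ implies $\Delta_i<\Delta_j$. By the first equation, it also implies $k_{li}<0$ for some $l$, and hence $\Delta_l<\Delta_i$. This descent cannot continue forever. Therefore every $k_{ij}$ is nonnegative, and so at least $\varepsilon$.

Return to the original graph. Let $u^\pm_{ij}$ be the value of $n^\varepsilon$ on the lift of $i\to j$ that leaves $(i,\pm1)$. The interval $[-u^-_{ij},u^+_{ij}]$ contains the original fixed-point message and shrinks to it as $\varepsilon\to0$. Each $\varphi_{ki}$ is odd and monotone. So when the inputs range over these intervals, the update of $n_{ij}$ ranges over $[-u^-_{ij}+\varepsilon,\ u^+_{ij}-\varepsilon]$. The construction in Corollary 1 now gives arbitrarily small traps. □

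### 2.4 Implications

In [14], a fixed point is shown to exist by minimizing $F_\beta$ globally. Claim 1 localizes this: $k$ disjoint traps give $k$ distinct local minima. Brouwer's theorem alone gives only a stationary point in each trap. Combined with the index formula of [12], it gives a stationary point of even Morse index in the nondegenerate case. Direct minimization over the trap may end on its boundary.

Invariant boxes are a standard tool for asynchronous iterations [2]. Sets of messages have been propagated to bound errors and marginals in [5, 7], and recent work studies finiteness and topology of binary fixed points [11]. We know of no earlier result that derives a local minimum from an invariant box. The Gaussian precedent for Corollary 3 is the theorem of Ruozzi and Tatikonda [10] that walk-summability is equivalent to positive definiteness on all covers.

Several ingredients of the proof are borrowed. The saddle formulation in Step 1 is that of Heskes [4]. The stopped flow is the construction of Ważewski and Conley [3]. Steps 4 and 5 follow the pattern of the saddle point theorem [9] and the analysis of minimax critical sets in [8]. The field $W$ is a gradient for an indefinite metric of the kind used by Kim and McCann [6]. The step that connects these tools is (7), which turns a region that traps BP into an isolating block for a flow ascending $L$.

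Claim 1 does not assert that BP converges, and it does not cover generalized BP on arbitrary region graphs. The linear criterion of [12] also remains useful for fixed points that lie in no small trap.

## 3 Noisy asynchronous belief propagation

Claim 1 has a consequence that assumes nothing about traps or stability. Fix $\varepsilon>0$. One step of an *$\varepsilon$-run* chooses a directed edge $e$ and a vector $\tilde m$ made of present or earlier values of the messages. It then sets
$$m_e\leftarrow(1-\theta)\tilde m_e+\theta m',\qquad m'\propto T_e(\tilde m)\exp(\zeta),$$
where $\theta\in[0,1]$ and $\|\zeta\|_\infty<\varepsilon$.

In a *random* $\varepsilon$-run, all choices are independent. The edge, $\theta$ and $\zeta$ are uniform. The age of each coordinate of $\tilde m$ has a fixed law with full support on $\{0,1,2,\dots\}$, and ages that reach before time zero return the initial value.

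**Claim 2:** *For every positive model, every initialization and every $\varepsilon>0$, some finite $\varepsilon$-run ends exactly at a fixed point that is a local minimum of $F_\beta$. With probability one, a random $\varepsilon$-run comes within any given distance of the set of such fixed points infinitely often.*

**Proof:** We first bound the messages. Let $o_i(m_e)$ be the largest change in $\ln m_e$ caused by changing $x_i$ alone. If $e$ leaves $v$ and $i\in S_e$, equation (2) gives
$$o_i(m')\le o_i(f_v)+2\varepsilon+\sum_{d\to v,\ d\ne\bar e,\ i\in S_d}o_i(\tilde m_d).$$
The edges carrying $i$ form a tree. We can therefore define $A_{e,i}=A_0+\sum_dA_{d,i}$ recursively, with the same range of summation. The conditions $o_i(m_e)\le A_{e,i}$ are linear inequalities in $m_e$, and they define a box $C^0$. For large $A_0$, this box contains the initial messages $m^0$, and no run leaves it.

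Let $\mathcal N_e(R)$ be the open set of all possible values of $m'$ with inputs $\tilde m\in R$. Define
$$R_e^0=\{m_e^0\},\qquad R_e^{k+1}=\operatorname{conv}\big(R_e^k\cup\mathcal N_e(R^k)\big),\qquad R_e=\bigcup_kR_e^k ,$$
where $R^k$ and $R$ denote the corresponding products. By induction on $k$, any finite run can be extended so that any given element of $R_e^k$ appears in its history.

The closure $\overline R\subset C^0$ is a box, and
$$T_e(\overline R)\subset\overline{T_e(R)}\subset\mathcal N_e(R)\subset\operatorname{int}R_e .$$
So $\overline R$ is a trap. By Claim 1 it contains a locally minimizing fixed point $m^*$, and $m_e^*=T_e(m^*)\in\mathcal N_e(R)$. Produce the finitely many inputs needed, and then set each message to $m_e^*$ with $\theta=1$. This proves the first statement.

Now fix a distance $\delta>0$. From any point of $C^0$, the first statement gives a finite run that uses no values from before its start. By continuity, it still ends within $\delta$ of a local minimum if its starting point and continuous parameters change slightly. Compactness of $C^0$ gives $k$ and $\pi>0$ such that, whatever the past, the random run comes within $\delta$ during the next $k$ steps with probability at least $\pi$. The conditional Borel–Cantelli lemma finishes the proof. □

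The noise is bounded and may be far too weak to leave a trap. The run finds a minimum because there is one in whichever trap holds it. We obtain no useful bound on the waiting time.

## 4 Application to a specific model

We finish with a trap that constrains only part of a network. In an arbitrary positive pairwise model, let $S$ be a nonempty set of nodes with $q$ states, each having at least three neighbors in $S$. Suppose that the edges inside $S$ have Potts potentials $1+w\,\mathbf 1\{x_i=x_j\}$. For each $i\in S$, take the ratio of largest to smallest entry for its evidence and for each potential joining it to a node outside $S$. Assume that the product of these ratios is at most $A$.

**Corollary 4:** *If $w>4qA$, then for each of the $q$ states there is a local minimum of $F_\beta$ in which that state has the largest belief at every node of $S$.*

**Proof:** Fix a state $a$, and choose $\lambda$ with $4A<\lambda\le w/q$. On the edges inside $S$, require each variable-to-factor message to satisfy $n(a)\ge\lambda n(a')$ for all $a'\ne a$. Then $n(a)\ge1/q$, and the message sent on by the factor satisfies
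$$\frac{1+wn(a')}{1+wn(a)}\le\frac qw+\frac1\lambda\le\frac2\lambda .$$
Each updated message inside $S$ therefore has ratios at least $(\lambda/2)^2/A>\lambda$.

Also require all entries of all variable-to-factor messages to be at least $\eta$. Positivity of the potentials bounds the updated entries from below, independently of $\eta$. For small $\eta$, Corollary 1 therefore applies. At the resulting minimum, the belief ratios in $S$ are at least $(\lambda/2)^3/A>1$. □

The rest of the network is unrestricted. These $q$ minima exist even if it is so frustrated that BP converges to none of them.
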